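# The Generalized Minimum Spanning Tree Polytope: A Complete Description for Two Non-Singleton Clusters and Facets Beyond the Hammock Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies the polytope of the Generalized Minimum Spanning Tree Problem on a complete multipartite graph with at least three clusters. Feremans, Labbé and Laporte proved that their Hammock inequalities define facets of this polytope. We determine all facets when at most two clusters, of arbitrary sizes, are not singletons. For general clusters, this yields a family of valid inequalities that can be separated in polynomial time. It includes explicit facets indexed by $p\times q$ grids, of which the Hammock inequalities are a $1\times1$ case. We also obtain sharp bounds on facet coefficients. When the non-singleton clusters are fixed and there are at least two of them, the largest normalized edge coefficient has order exactly (number of clusters)$^D$, for an explicit integer $D$. Over graphs with at most $N$ vertices it is $N^{\Theta(N^2)}$, even with only two non-singleton clusters.

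**Key words:** generalized minimum spanning tree problem, polyhedral analysis, facets, complete linear description, lifting, separation.

## 1 Introduction

This article is devoted to the facets of the *Generalized Minimum Spanning Tree Problem* (GMSTP). An instance consists of an undirected graph $G=(V,E)$ with edge costs and a partition of $V$ into clusters $V_k$, $k\in K$. One seeks a cheapest tree having exactly one vertex in every cluster. The problem models the interconnection of local networks through one gateway each. Throughout, $G$ is complete $|K|$-partite with $|K|\ge3$, and $\mathcal P(G)$ is the convex hull of the solutions.

Myung, Lee and Tcha [11] introduced the GMSTP and proved it $\mathcal{NP}$-hard. Pop [12] surveys the literature. Feremans, Labbé and Laporte [5] determine which bounds and Generalized Subtour Elimination constraints (GSEC) define facets of $\mathcal P(G)$ when $|K|\ge5$. They introduce Odd Cycle, Odd Clique-Matching and Hammock inequalities, and their Proposition 8 states that the Hammock inequalities are facet defining. Feremans, Labbé, Letchford and Salazar-González [6] obtain further inequalities from the *generalized subgraph polytope*, in which the edges between the selected vertices are unrestricted. They relate that polytope to the Boolean quadric polytope. Buchheim and Klein [2] and Fischer and Fischer [7] give complete descriptions for a different extension of the spanning tree problem, with one quadratic term.

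A Hammock inequality distinguishes between vertices in only two clusters. To our knowledge, the other facets of this kind have not been determined. Our results are as follows.

1. If at most two clusters are not singletons, we determine **all** facets of $\mathcal P(G)$ (Proposition 5). Under a simple condition on their coefficients, they lift to facets for arbitrary clusters (Lemma 2). All the lifted inequalities can be separated in polynomial time (Proposition 10).
2. We give two explicit families of facets. The *Grid Hammock* inequalities contain the Hammock inequalities (Proposition 6). For the *Covering* inequalities, which involve any number $t\ge 2$ of non-singleton clusters, we give a necessary and sufficient facet condition (Proposition 7).
3. Let $D=\prod_k|V_k|-|V|+|K|-1$. Every facet has at most $D+2$ distinct edge coefficients. For a fixed list of at least two non-singleton clusters and $|K|\to\infty$, this number is attained, and the largest normalized edge coefficient is $\Theta(|K|^D)$ (Proposition 8). A Hammock inequality has at most three distinct edge coefficients, all less than $|K|$.
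4. Over graphs with at most $N$ vertices, the largest normalized edge coefficient is $N^{\Theta(N^2)}$, and two non-singleton clusters suffice (Proposition 9).

We use the greedy algorithm and the notion of inseparability of Edmonds [3, 4], together with the classical description of faces of base polytopes by chains (see Fujishige [9]). Vertex cloning comes from Fischetti, Salazar and Toth [8] and from [5]. Proposition 9 uses the matrices of Alon and Vũ [1], whose application to general 0/1 polytopes is explained by Ziegler [13].

Section 2 contains the model and the valid inequalities, and Section 3 the polyhedral analysis. Separation is discussed in Section 4, and Section 5 concludes.

## 2 Model and valid inequalities

### 2.1 Formulation

Binary variables $x_e$ and $y_v$ indicate the edges and vertices of a solution. We write $x(F)$ and $y(S)$ for sums of variables. The sets $\delta(v)$, $E(S)$ and $E(S:T)$ consist of the edges at $v$, inside $S$, and between $S$ and $T$. The formulation used in [5] has the constraints

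$$y(V_k)=1\qquad(k\in K),\tag{1}$$
$$x(E)=|K|-1,\tag{2}$$
$$x(E(S))\le y(S)-1\qquad(S\subset V,\ 2\le|S|<|V|,\ S\text{ contains a cluster}).\tag{3}$$

Constraints (3) are the GSEC. Let $A$ and $B$ be two non-singleton clusters, let $r\in A$ and $s\in B$, and let $U$ be a union of $n\ge2$ other clusters. With $A'=A\setminus\{r\}$ and $B'=B\setminus\{s\}$, the Hammock inequality is

$$(n-1)x_{rs}+y_r+y_s+x(E(U:A'\cup B'))+x(E(A':B'))\le n+1.\tag{4}$$

A *selection* is a set $\sigma$ containing exactly one vertex of each cluster, and $\Sigma$ is the set of selections. The solutions are the spanning trees of the complete graphs $G_\sigma$ induced by the selections.

A function on $\Sigma$ is *additive* if it has the form $\beta(\sigma)=\sum_{v\in\sigma}\beta_v$. Additive functions form a space of dimension $|V|-|K|+1$. Its codimension is

$$D=|\Sigma|-|V|+|K|-1.$$

Adding singleton clusters does not change $D$.

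### 2.2 Valid inequalities

We present three families. The first two are explicit.

**Proposition 1 (Grid Hammock inequalities).** *Let two clusters $A$ and $B$ be partitioned into non-empty sets $A_0,\dots,A_p$ and $B_0,\dots,B_q$, with $p,q\ge1$. For $1\le i\le p$ and $1\le j\le q$, let $U_{ij}$ be a union of $n_{ij}\ge2$ other clusters, the sets $U_{ij}$ being pairwise disjoint. Put $H_{ij}=E(A_i:B_j)\cup E(U_{ij}:A_i\cup B_j)$. Then*

$$x(E(A_0:B_0))+\sum_{i,j\ge1}\frac{x(H_{ij})}{n_{ij}-1}\le y(A_0)+y(B_0)-1+\sum_{i,j\ge1}\frac{n_{ij}}{n_{ij}-1}\bigl(y(A_i)+y(B_j)\bigr)\tag{5}$$

*is valid for $\mathcal P(G)$.*

*Proof.* A solution has at most $0$, $n_{ij}$ or $n_{ij}+1$ edges in $H_{ij}$, according as it meets none, one or both of $A_i$ and $B_j$. It therefore satisfies

$$x(H_{ij})\le n_{ij}\bigl(y(A_i)+y(B_j)\bigr)-(n_{ij}-1)\,y(A_i)y(B_j),\qquad x(E(A_0:B_0))\le y(A_0)y(B_0).\tag{6}$$

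Add these inequalities with the multipliers in (5), and use $\sum_{i,j\ge1}y(A_i)y(B_j)=(1-y(A_0))(1-y(B_0))$. □

For $p=q=1$, $A_0=\{r\}$ and $B_0=\{s\}$, multiplying (5) by $n_{11}-1$ and using (1) gives (4).

**Proposition 2 (Covering inequalities).** *Let $K_0$ be a set of at least three clusters, at least two of which are not singletons. Suppose that all other clusters are singletons, and that their vertices are partitioned into non-empty sets $U_\tau$, one for each choice $\tau$ of a vertex from every cluster of $K_0$. Put $n_\tau=|U_\tau|$ and*

$$c_{uv}=\begin{cases}1/n_\tau&\text{if }v\in U_\tau,\ u\in\tau,\\ \max(1/n_\tau,1/n_{\tau'})&\text{if }v\in U_\tau,\ u\in U_{\tau'}\ (\text{possibly }\tau'=\tau),\\ 0&\text{for all other edges.}\end{cases}$$

*Then*

$$cx\ge1\tag{7}$$

*is valid for $\mathcal P(G)$, and every selection carries a tight solution.*

*Proof.* Identify $\tau$ with the selection it determines. Root a spanning tree of $G_\tau$ in a cluster of $K_0$. Each of the $n_\tau$ vertices of $U_\tau$ is joined to its parent at cost at least $1/n_\tau$, which proves (7).

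For equality, take a tree on the chosen vertices of $K_0$ and attach each vertex of $U_\tau$ to it. Attach each vertex of $U_{\tau'}$, $\tau'\ne\tau$, to a vertex of $\tau\setminus\tau'$, at cost zero. □

The third family requires some notation. A *layering* is an ordered partition $(C_1,\dots,C_L)$ of $E$ into non-empty *layers*. For $\sigma\in\Sigma$, obtain the multigraph $G_\sigma^l$ from $G_\sigma$ by contracting the edges of $C_1\cup\dots\cup C_{l-1}$, deleting those of $C_{l+1}\cup\dots\cup C_L$, and deleting all loops. Two parallel edges count as a cycle. Let $m_l(\sigma)$ be the size of a maximal forest of $G^l_\sigma$.

A union of maximal forests, one from each of $G_\sigma^1,\dots,G_\sigma^L$, is a spanning tree of $G_\sigma$. We call it an *adapted tree on $\sigma$*. The greedy algorithm [4] gives the following fact.

> **(G)** If $w\in\mathbb R^E$ takes the values $w_1\ge\dots\ge w_L$ on the layers, then the adapted trees on $\sigma$ are maximum weight spanning trees of $G_\sigma$. If $w_1>\dots>w_L$, they are the only ones.

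Suppose now that all clusters other than $A$ and $B$ are singletons. Selections are then pairs $(a,b)\in A\times B$, and $D=(|A|-1)(|B|-1)$. Fix $a_0\in A$ and $b_0\in B$, and define

$$\Delta_l(a,b)=m_l(a,b)-m_l(a,b_0)-m_l(a_0,b)+m_l(a_0,b_0),$$
$$R_l(y)=\sum_{a\in A}m_l(a,b_0)\,y_a+\sum_{b\in B}m_l(a_0,b)\,y_b-m_l(a_0,b_0).$$

We regard $\Delta_l$ as a vector of $\mathbb Z^D$, indexed by $a\ne a_0$ and $b\ne b_0$. A combination $\sum_l\omega_lm_l$ is additive if and only if $\sum_l\omega_l\Delta_l=0$.

**Proposition 3 (Layered inequalities).** *Suppose that all clusters other than $A$ and $B$ are singletons. If $w_1\ge\dots\ge w_{L-1}\ge0$ and $\sum_{l<L}w_l\Delta_l=0$, then*

$$\sum_{l<L}w_l\,x(C_l)\le\sum_{l<L}w_l\,R_l(y)\tag{8}$$

*is valid for $\mathcal P(G)$ and tight at every adapted tree.*

*Proof.* On the selection $(a,b)$, fact (G) shows that the left-hand side has maximum $\sum_{l<L}w_lm_l(a,b)$, attained by the adapted trees. On that selection, $m_l(a,b)=R_l(y)+\Delta_l(a,b)$. □

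## 3 Polyhedral analysis

By (1), constants can be absorbed into the coefficients of $y$, so we write inequalities as $wx\le\beta y$. A selection is *tight* if it carries a tight solution. An equation is *trivial* if it holds on all of $\mathcal P(G)$.

### 3.1 Preliminary results

The first lemma restates the dimension formula of [5, Proposition 5] and covers $|K|\ge3$.

**Lemma 1.** *The trivial equations are the combinations of (1) and (2). If a facet is not defined by a bound $x_e\ge0$, then every edge belongs to one of its solutions. The edge coefficients of a facet defining inequality are never all equal.*

*Proof.* Let $wx=\beta y$ be trivial. Any two edges of $G_\sigma$ lie on a common cycle, and can therefore be exchanged in some spanning tree. Hence $w$ is constant on $G_\sigma$. Selections differing in one cluster share an edge, so $w$ is constant on $E$. Then $\beta(\sigma)$ is constant, and $\beta$ is constant on each cluster.

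A facet whose solutions all avoid $e$ lies in the proper face $x_e=0$, and so equals it.

Finally, if $w$ is constant and the face is proper, the tight selections minimize a non-constant additive function. Some vertex is then never selected. The face lies in $x_e=0$ for all edges $e$ at that vertex, and these are at least two. The corresponding equations are independent modulo the trivial ones, so the face is not a facet. □

We use the standard facet test. A valid inequality with non-constant $w$ defines a facet if and only if every equation satisfied by its tight solutions is a multiple of $wx=\beta y$ plus a trivial equation.

Facets not defined by some $x_e\ge0$ are called *non-bound*. By (2), we may always arrange that $\min_ew_e=0$. We call an inequality *wide* if, for every vertex $v$, the vector $w$ is non-constant on $E\setminus\delta(v)$.

**Lemma 2 (Lifting).** *Let $wx\le\beta y$ define a non-bound facet of $\mathcal P(G)$, with $\min_ew_e=0$. Each of the following operations yields a non-bound facet for the enlarged graph.*

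1. *Add a singleton cluster $\{z\}$, with coefficient zero on all new variables.*
2. *If the inequality is wide, add to the cluster of a vertex $v$ a clone $v'$ with the same coefficients as $v$.*

*Both operations preserve wideness.*

*Proof.* In both cases, let $w'x=\beta'y$ hold at all tight solutions of the enlarged graph.

1. Deleting $z$ from a solution leaves a forest. This forest extends to a solution of $G$ of no smaller weight, which proves validity.

   If $T$ is tight in $G$, then $T+zu$ is tight for each vertex $u$ of $T$. Thus $f(u)=w'_{zu}$ is constant on each tight selection of $G$. For $k\ne k'$, the equation $\sum_{u\in V_k}f(u)y_u=\sum_{u\in V_{k'}}f(u)y_u$ therefore holds on the original facet. Its edge coefficients are constant and $w$ is not, so it is trivial. Hence $f$ is constant, and by subtracting a trivial equation we may assume $f=0$.

   The equation now restricts to one that holds on the original facet. After subtracting a multiple of $(w,\beta)$, this restriction is trivial, with a constant edge coefficient $\nu$. Choose a tight tree $T$ of $G$ containing an edge $uv$ with $w_{uv}=0$. Comparing the tight trees $T+zu$ and $T-uv+zu+zv$ gives $\nu=0$. The remaining equation is trivial.

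2. Every solution lies in one of two copies of $G$, one omitting $v'$ and the other omitting $v$. This proves validity. After subtracting a multiple of the cloned equation and a trivial equation, we may assume that $(w',\beta')$ vanishes on the first copy. On the second copy it equals $\mu(w,\beta)$ plus a trivial equation with edge coefficient $\nu$. On their common edges $E\setminus\delta(v)$ we obtain $\mu w+\nu=0$, so $\mu=\nu=0$ by wideness. The remaining equation holds at every solution.

In both cases every edge occurs in a tight solution. Wideness is preserved because the edges avoiding any given vertex contain a copy of $E\setminus\delta(u)$ for some $u\in V$. □

**Definition 1.** *A layering is* linked on $\Sigma'\subseteq\Sigma$ *if every layer $C_l$ has the following two properties.*

1. *Each edge of $C_l$ belongs to $G_\sigma^l$ for some $\sigma\in\Sigma'$.*
2. *For every partition of $C_l$ into two non-empty sets, some cycle of some $G^l_\sigma$, $\sigma\in\Sigma'$, meets both sets.*

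Property 2 says that the blocks of these multigraphs, viewed as edge sets, form a connected hypergraph on $C_l$.

**Lemma 3.**

1. *Two edges on a common cycle of $G_\sigma^l$ have the same coefficient in any equation satisfied by all adapted trees on $\sigma$.*
2. *Let the layering be linked on $\Sigma'$. An equation $w'x=\beta'y$ holds for all adapted trees on the selections of $\Sigma'$ if and only if $w'$ has a constant value $\omega_l$ on each $C_l$ and $\sum_l\omega_lm_l(\sigma)=\beta'(\sigma)$ for all $\sigma\in\Sigma'$.*

*Proof.* Let $e$ and $f$ lie on a cycle $Z$ of $G_\sigma^l$. Extend $Z-f$ to a maximal forest. Replacing $e$ by $f$ gives another maximal forest. Completing both with the same forests in the other layers proves statement 1. Statement 2 follows, since an adapted tree on $\sigma$ has $m_l(\sigma)$ edges in $C_l$. □

### 3.2 Characterization of the facets

We first give a criterion that holds for arbitrary clusters.

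**Proposition 4 (Facet criterion).** *Let $wx\le\beta y$ be valid, with $\min_ew_e=0$ and $w\ne0$, and let $\Sigma^*$ be its set of tight selections. It defines a non-bound facet if and only if there is a layering linked on $\Sigma^*$ such that:*

1. *$w$ takes constant values $w_1\ge\dots\ge w_L=0$ on the layers;*
2. *the linear system*
$$\sum_{l<L}\omega_l\,m_l(\sigma)=g(\sigma)\qquad(\sigma\in\Sigma^*),\tag{9}$$
*whose unknowns are $\omega\in\mathbb R^{L-1}$ and an additive function $g$ on $\Sigma$, has a one-dimensional solution space.*

*Proof.* We first prove sufficiency. By (G), the adapted trees on $\Sigma^*$ are tight, and $(w,\beta)$ gives a non-zero solution of (9). Consider an equation satisfied by all tight solutions. By Lemma 3 it is constant on each layer. Subtract a trivial equation so that it vanishes on $C_L$. It then gives a solution of (9), and so is a multiple of $wx=\beta y$ plus a trivial equation. The facet is non-bound by property 1 of Definition 1.

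For necessity, begin with the layering formed by the level sets of $w$ in decreasing order. By (G), it has the property

$$(*)\quad\text{the tight solutions are exactly the adapted trees on the selections of }\Sigma^*.$$

Suppose that some layer splits into non-empty sets $C'$ and $C''$ such that no cycle of any $G_\sigma^l$, $\sigma\in\Sigma^*$, meets both. The graphic matroid of each of these multigraphs is then the direct sum of its restrictions to $C'$ and $C''$. Replacing the layer by the two consecutive layers $C',C''$ therefore preserves $(*)$.

Repeat this until no layer splits. By $(*)$ and Lemma 1, every edge lies in an adapted tree on $\Sigma^*$, so the final layering is linked on $\Sigma^*$. Again by $(*)$, every solution of (9) gives an equation that holds on the facet and vanishes on $C_L$. By the facet test, that solution is a multiple of the one given by $(w,\beta)$. □

With two non-singleton clusters, the set $\Sigma^*$ and the right-hand side drop out of the criterion. Call a Layered inequality (8) *rigid* if its layering is linked on $\Sigma$ and the linear relations among $\Delta_1,\dots,\Delta_{L-1}$ are exactly the multiples of $(w_1,\dots,w_{L-1})\ne0$. A rigid inequality is determined by its layering up to scaling.

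**Proposition 5 (Complete description).** *Suppose that at most two clusters are not singletons. The non-bound facets of $\mathcal P(G)$ are exactly the faces defined by the rigid Layered inequalities. Consequently, $\mathcal P(G)$ is described by (1), (2), $x\ge0$ and these inequalities.*

*Proof.* Consider a non-bound facet. By Lemma 1, each edge $ab$ with $a\in A$ and $b\in B$ belongs to a tight solution. That solution must use the selection $(a,b)$. Hence $\Sigma^*=\Sigma$. By Proposition 3, the same is true for every inequality (8).

When $\Sigma^*=\Sigma$, the function $g$ in (9) is determined by $\omega$, and it exists if and only if $\sum_{l<L}\omega_l\Delta_l=0$. The conditions of Proposition 4 thus reduce to rigidity. Moreover, $\beta(\sigma)=\sum_{l<L}w_lm_l(\sigma)$ for every $\sigma$, so $\beta y$ equals the right-hand side of (8) modulo (1). □

For $|K|\ge5$ the bounds $x_e\ge0$ also define facets [5, Proposition 6]. The only redundancy in the description is then that a facet may be listed more than once. By Lemma 2, each wide rigid inequality gives facets for all graphs obtained by adding clusters and cloning vertices.

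The two smallest values of $D$ can be spelled out.

*At most one non-singleton cluster $A$.* Here $D=0$, which forces $L=2$. A cycle contains at most one vertex of $A$. Since $C_1$ is linked, all its edges therefore meet the same component $S$ of the graph formed by $C_1$ on $V\setminus A$. Let $U$ be the set of vertices of $A$ joined to $S$ by $C_1$. Inequality (8) reads $x(C_1)\le|S|-1+y(U)$, and $C_1\subseteq E(S\cup U)$. Hence (1)–(3) and $x\ge0$ describe $\mathcal P(G)$.

*Two non-singleton clusters, both of size two.* Here $D=1$ and each $\Delta_l$ is an integer. The non-bound facets arise from the layerings linked on $\Sigma$ of exactly two types:

- $L=2$ and $\Delta_1=0$, giving $x(C_1)\le R_1(y)$;
- $L=3$, $\Delta_1\Delta_2\le0$, $|\Delta_1|\le|\Delta_2|$ and $\Delta_2\ne0$, giving
$$|\Delta_2|\,x(C_1)+|\Delta_1|\,x(C_2)\le|\Delta_2|\,R_1(y)+|\Delta_1|\,R_2(y).$$

The Hammock inequality (4) is of the second type, with $C_1=\{rs\}$, $\Delta_1=1$ and $\Delta_2=1-n$.

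### 3.3 Grid Hammock and Covering inequalities

We repeatedly use the following observation. If any two vertices of a loopless multigraph are adjacent, then any two of its edges lie on a common cycle.

**Proposition 6.** *Every Grid Hammock inequality (5) is facet defining for $\mathcal P(G)$.*

*Proof.* First suppose that $A_i=\{a_i\}$ and $B_j=\{b_j\}$ for all $i,j$, and that the remaining vertices form the set $W=\bigcup U_{ij}$ and are singleton clusters. As layers, take $\{a_0b_0\}$ and the sets $H_{ij}$ in non-increasing order of their coefficients, followed by the set $Z$ of all other edges.

On the selection $(a_i,b_j)$, the edges outside $Z$ consist of pendant edges at $a_i$ and $b_j$, together with $H_{ij}$ if $i,j\ge1$, or $a_0b_0$ if $i=j=0$. No cycle of this graph meets two layers. The values $m_l$ of these layers are therefore the right-hand sides in (6), and (5) is a Layered inequality.

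The layer $\{a_0b_0\}$ satisfies Definition 1 on the selection $(a_0,b_0)$. The layer $H_{ij}$ satisfies it on $(a_i,b_j)$, where it forms a 2-connected graph.

For the last layer $Z$, any two vertices of $G_\sigma^L$ are adjacent. When $\sigma=(a_0,b_0)$, this multigraph contains $E(W)\cup E(W:\{a_0,b_0\})$. When $\sigma=(a_i,b_0)$ with $i\ge1$, it contains all edges of $Z$ at $a_i$, as well as $E(W:\{b_0\})$. The selections $(a_0,b_j)$ are symmetric. These sets cover $Z$, and each meets the first. The layering is thus linked on $\Sigma$.

The vector $\Delta$ of $\{a_0b_0\}$ is the all-ones vector of $\mathbb Z^{pq}$. That of $H_{ij}$ is $-(n_{ij}-1)$ times the unit vector indexed by $(i,j)$. Up to scaling, their only linear relation has the coefficients $1$ and $1/(n_{ij}-1)$. By Proposition 5, (5) defines a non-bound facet.

The disjoint edges $a_0b_0,a_1b_1$ have positive coefficients, and the disjoint edges $a_0b_1,a_1b_0$ have coefficient zero. Hence the inequality is wide. The general case follows from Lemma 2, by adding the missing clusters as singletons and then cloning vertices. □

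**Proposition 7.** *The Covering inequality (7) is facet defining if and only if every additive function $g$ such that $g(\tau)=g(\tau')$ whenever $n_\tau=n_{\tau'}$ is constant. In that case the facet is non-bound.*

*Proof.* Take as layers the level sets of $c$ in increasing order. By (G) and Proposition 2, the tight solutions are the adapted trees on all selections. We show that this layering is linked on $\Sigma$.

The edges between clusters of $K_0$ have cost zero. They are connected through common cycles, as in the proof of Lemma 1. Any other edge of cost zero has the form $uv$, with $v\in U_\tau$ and $u\notin\tau$ in a non-singleton cluster. Choose $u'\notin\tau$ in another non-singleton cluster. Then $uu'v$ is a triangle of cost zero in some selection. This settles the first layer.

Now fix $\tau$, and let $C_l$ be the layer of cost $1/n_\tau$. Contracting the cheaper edges of $G_\tau$ merges all vertices outside $U_\tau$ and leaves those of $U_\tau$ separate. Thus $G^l_\tau$ consists of the edges of $G_\tau$ of cost $1/n_\tau$ that meet $U_\tau$, and any two of its vertices are adjacent. Each edge of positive cost belongs to one of these multigraphs. If $n_\tau=n_{\tau'}$, the edges between $U_\tau$ and $U_{\tau'}$ belong to both $G_\tau^l$ and $G^l_{\tau'}$. Hence the layering is linked, and every edge lies in a tight solution.

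Normalize an equation of the face so that it vanishes on the first layer. By Lemma 3, such equations are exactly those with a constant coefficient $\omega(n)$ on the layer of cost $1/n$ and with $\beta'(\tau)=n_\tau\,\omega(n_\tau)$ for all $\tau$. They correspond to the additive functions that depend on $\tau$ only through $n_\tau$. The multiples of $cx=1$ correspond to the constant functions. □

### 3.4 Size of the coefficients

By Lemma 1, the edge coefficients of a facet are unique up to positive scaling and the addition of a constant. Normalize them to be integers with minimum zero and greatest common divisor one. The largest is called the *height* of the facet. Bounds and GSEC have height $1$, and (4) has height $n-1$.

**Proposition 8 (Fixed non-singleton clusters).**

1. *Every facet of $\mathcal P(G)$ has at most $D+2$ distinct edge coefficients and height at most $|\Sigma|!\,|K|^D$.*
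2. *Fix $t\ge2$ non-singleton clusters of arbitrary sizes, and let all other clusters be singletons. There is $\varepsilon>0$ such that, for all sufficiently large $|K|$, some facet has exactly $D+2$ distinct edge coefficients and height at least $\varepsilon|K|^D$.*

*Proof.*

1. This is clear for bounds. For any other facet, apply Proposition 4. System (9) has $L+|V|-|K|$ unknowns, at most $|\Sigma|$ equations and a one-dimensional solution space. Hence $L+|V|-|K|-1\le|\Sigma|$, that is, $L\le D+2$.

   Express $g$ in a basis chosen among the 0/1 functions $\sigma\mapsto y_v$. By Cramer's rule, (9) has a non-zero integer solution in which each $\omega_l$ is, up to sign, a determinant of order at most $|\Sigma|$. This determinant has $L-2\le D$ columns with entries bounded by $|K|$, and its other entries are bounded by $1$. So $|\omega_l|\le|\Sigma|!\,|K|^D$.

2. Let $K_0$ consist of the non-singleton clusters and one singleton. Fix a selection $\tau_0$. Put $n_\tau=1$ for $\tau_0$ and for the $|V|-|K|$ selections differing from it in one cluster. An additive function that is constant on these selections is constant everywhere.

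   Give the $D\ge1$ remaining selections the values $n_i=1+i\,m\,D!$, $i=1,\dots,D$, where $m$ is a positive integer. These values are pairwise coprime. Indeed, a prime dividing two of them would divide $(i-j)\,m\,D!$, hence $m\,D!$, and hence $1$.

   By Proposition 7, (7) defines a facet, whose edge coefficients are $0,1,1/n_1,\dots,1/n_D$. Its height is $\prod_in_i\ge m^D$. The construction uses at most $1+|\Sigma|+mD^2D!$ singletons, so $m$ can be taken of order $|K|$. Lemma 2 adds the remaining singletons without changing the set of coefficients. □

We now let the cluster sizes grow. Let $\chi(n)$ be the largest absolute value of an entry in the inverse of a non-singular $n\times n$ matrix with entries 0 and 1. Alon and Vũ [1] prove that

$$\chi(n)=n^{(1/2+o(1))n}.\tag{10}$$

**Proposition 9 (Unrestricted clusters).** *The largest height of a facet, over all complete multipartite graphs with at most $N$ vertices, lies between $N^{(1/50-o(1))N^2}$ and $N^{(1/4+o(1))N^2}$. The lower bound holds for graphs with only two non-singleton clusters.*

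*Proof.* For the upper bound, fix to zero the coefficient of one edge of minimum weight, and the coefficient of one vertex in each cluster but the first. The equations of the facet then form a line. This line is the kernel of a $0,\pm1$ matrix with fewer than $|E|+|V|$ columns and fewer than $2|K|$ non-zero entries per row. Cramer's rule and Hadamard's inequality bound the height by $(2|K|)^{(|E|+|V|)/2}\le(2N)^{N(N+1)/4}$.

The lower bound is proved in four steps. Put $n=\lfloor(N-2)/5\rfloor$ and $\chi=\chi(n)$.

*Step 1: the matrix.* Choose a non-singular $n\times n$ 0/1 matrix $X$ with $|(X^{-1})_{1s}|=\chi$. Append to $X$ the unit column $e_s$, and then a zero row. The resulting matrix maps a vector to a constant vector if and only if that vector is a multiple of $(X^{-1}e_s,-1)$.

Delete the columns where $(X^{-1}e_s,-1)$ is zero, and exchange 0 and 1 in the columns where it is negative. Exchanging 0 and 1 in a column amounts to changing the sign of its variable and adding a constant vector to the image. After renumbering, we obtain a 0/1 matrix $M$ with $n+1$ rows and at most $n+1$ columns such that:

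- every column contains both a 0 and a 1;
- $Mz'$ is constant if and only if $z'$ is a multiple of a positive vector $z$, and $z_1/z_2=\chi$.

Let $\gamma$ be the common entry of $Mz$.

*Step 2: the inequality.* Let $A=\{a_0,\dots,a_n\}$, and let $B$ be the set of rows of $M$. The singleton clusters are a vertex $\rho$ and the following *column vertices*. Each column $i\in\{1,2\}$ has $n$ distinct vertices $v_{1,i},\dots,v_{n,i}$. Each column $i>2$ has a single vertex, denoted by $v_{j,i}$ for every $j=1,\dots,n$. There are at most $5n+2\le N$ vertices in all.

Define costs $c$ as follows.

- Edges inside $A\cup B\cup\{\rho\}$ cost $0$.
- For $j\ge1$, the edge $a_jv_{j,i}$ costs $\chi^jz_i$. All other edges between $A$ and the column vertices cost $0$.
- An edge between $b\in B$ and a vertex of column $i$ costs $0$ if $M_{bi}=0$.
- For $1\le j<n$, the edge $v_{j,1}v_{j+1,2}$ costs $\chi^jz_1=\chi^{j+1}z_2$.
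- Every remaining edge has a cost larger than all of these.

Consider the selection $(a_j,b)$ and a column vertex $v$. A cheapest edge at $v$ costs $\chi^jz_i$ if $j\ge1$, $v=v_{j,i}$ and $M_{bi}=1$. It costs $0$ otherwise. In both cases, some cheapest edge goes to $a_j$ or to $b$.

Rooting at $\rho$ shows that every spanning tree costs at least the sum of these minima. This bound is attained by attaching the column vertices as leaves to a tree on $\{\rho,a_j,b\}$. Hence

$$cx\ge\gamma\sum_{j=1}^n\chi^j\,y_{a_j}\tag{11}$$

is valid, and all selections are tight.

*Step 3: the equations of its face.* Let $c'x=\beta'y$ hold at all solutions tight for (11). Apply Lemma 3.1 to the level sets of $c$ in increasing order. The triangles $\rho ab$ show that $c'$ is constant inside $A\cup B\cup\{\rho\}$. Every other edge of cost zero lies in a zero-cost triangle with an edge $ab$, because every column vertex has zero-cost edges to $a_0$ and to some vertex of $B$. We may thus assume that $c'$ vanishes on all edges of cost zero.

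The trees of Step 2 now give

$$\beta'(a_0,b)=0,\qquad\beta'(a_j,b)=\sum_iM_{bi}\,c'(a_jv_{j,i})\quad(j\ge1).$$

By additivity, $\beta'(a_j,b)-\beta'(a_0,b)$ does not depend on $b$. Step 1 therefore gives numbers $\mu_j$ with $c'(a_jv_{j,i})=\mu_j\chi^jz_i$ for all $i$.

Let $1\le j<n$, and choose $b$ with $M_{b1}=1$. In the tree of Step 2 on $(a_j,b)$, the leaf $v_{j,1}$ can be reattached to $v_{j+1,2}$ at the same cost. So $c'(v_{j,1}v_{j+1,2})=\mu_j\chi^jz_1$. Using $(a_{j+1},b')$ with $M_{b'2}=1$ shows in the same way that this coefficient equals $\mu_{j+1}\chi^{j+1}z_2$. Hence all the $\mu_j$ have a common value $\mu$.

*Step 4: a facet of large height.* Up to a trivial equation, (11) is a positive combination of inequalities defining facets that contain its face. Step 3 applies to each of them. Since $\mu=1$ for (11), at least one has $\mu\ne0$. For that facet,

$$\frac{c'(a_nv_{n,1})-c'(\rho a_0)}{c'(a_1v_{1,2})-c'(\rho a_0)}=\frac{\chi^nz_1}{\chi z_2}=\chi^n.$$

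This ratio is unchanged by normalization, after which its denominator is a non-zero integer. The height is therefore at least $\chi^n$, which equals $N^{(1/50+o(1))N^2}$ by (10). □

## 4 Separation

### 4.1 Separation of Layered inequalities

Let the clusters be arbitrary. For two clusters $A$ and $B$, obtain $G_{AB}$ by shrinking each other cluster to one vertex. Let $\pi_{AB}$ be the linear map that adds up the variables identified by this shrinking. It maps solutions of $G$ to solutions of $G_{AB}$.

Composing a rigid Layered inequality of $G_{AB}$ with $\pi_{AB}$ gives a valid inequality for $\mathcal P(G)$, which we call a *lifted Layered inequality*. By Lemma 2, it defines a facet whenever the original inequality is wide.

**Proposition 10.** *Given a rational point satisfying (1), (2) and $x\ge0$, one can find in polynomial time a violated lifted Layered inequality, or certify that there is none. In the latter case the point satisfies every Grid Hammock inequality, for all partitions of all pairs of clusters.*

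*Proof.* Linear optimization over $\mathcal P(G_{AB})$ takes $|A||B|$ spanning tree computations. By the equivalence of optimization and separation [10, Sections 6.4 and 6.5], one can decide in polynomial time whether a point of the affine hull of $\mathcal P(G_{AB})$ lies in this polytope, and find a violated facet defining inequality if it does not.

Apply this to the image of the given point under $\pi_{AB}$, for each pair $A,B$. The image satisfies the equations and the bounds. By Proposition 5, a violated facet is therefore defined by a rigid Layered inequality. If none is found, every image lies in the corresponding polytope. The last statement follows because (5) is the composition of $\pi_{AB}$ with a valid inequality for $\mathcal P(G_{AB})$. □

### 4.2 Comparison with earlier inequalities

The following example shows that the new inequalities can close an infinite integrality gap left by those of [5] and by the generalized subgraph polytope of [6].

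In Proposition 2, let $K_0$ consist of $A=\{a_0,a_1\}$, $B=\{b_0,b_1\}$ and $\{\rho\}$, and let $U_\tau=\{v_\tau\}$ for each of the four selections. The graph has nine vertices, and the minimum of $cx$ over the solutions is $1$. By Propositions 5 and 7, $cx\ge1$ is equivalent to a rigid Layered inequality.

Put $y=1/2$ on $A\cup B$ and $y=1$ elsewhere. Put $x=1/2$ on the four edges from $\rho$ to $A\cup B$, and on the two edges from each $v_\tau$ to the vertices of $A\cup B$ outside $\tau$. Put $x=0$ elsewhere. This point satisfies (1) and (2), and has $cx=0$. It also satisfies the following constraints.

- *All inequalities valid for the generalized subgraph polytope.* The point is the average of the two subgraphs that its support induces on the selections $(a_0,b_0)$ and $(a_1,b_1)$. This covers the Odd Cycle, Odd Clique-Matching and Odd Hole inequalities of [5].
- *All Hammock inequalities.* In (4), the edges between $A$ and $B$ contribute $0$, the term $y_r+y_s$ equals $1$, and each vertex of $U$ contributes at most $1$.
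- *All GSEC.* Let $S$ contain $h$ vertices $v_\tau$, let $\alpha=y(S\cap(A\cup B))$, and let $\eta\in\{0,1\}$ indicate whether $\rho\in S$. Then $x(E(S))\le h\min(1,\alpha)+\eta\alpha$, while $y(S)-1=h+\eta+\alpha-1$. Constraint (3) follows at once if $\eta=1$ or $\alpha\ge1$. Otherwise $h\ge1$, because $S$ contains a cluster, and (3) follows from $(h-1)(1-\alpha)\ge0$.

The relaxation formed by all these constraints has value $0$. Adding the single inequality (7) raises it to the optimum $1$.

## 5 Conclusion

We have determined all facets of the GMSTP polytope when at most two clusters are not singletons. For general clusters, this gives a polynomially separable family that contains the Grid Hammock facets and, among them, the Hammock inequalities. We have also found the maximum number of distinct edge coefficients of a facet, and the order of growth of the coefficients, when the non-singleton clusters are fixed and the number of singletons grows. For unrestricted clusters, the largest coefficient is determined up to a constant factor in the exponent.

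With three or more non-singleton clusters, Proposition 4 characterizes the facets, but its conditions involve the set of tight selections, and we do not obtain a list as in Proposition 5. The constant in the exponent of Proposition 9 remains open. The new inequalities have not been tested within a branch-and-cut algorithm.
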